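\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}

\title{\bf A Short Proof of Weak Posterior Consistency for Functional Mixed Membership Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Functional mixed membership models describe each observed curve as a convex combination of dependent Gaussian processes. Marco et al.\ showed that the posterior in such a model is weakly consistent when the allocations are known. We give a short, self-contained proof of their result. If the true covariance is inflated slightly, then every nearby parameter has a density that dominates the true density at every point, up to a factor close to one. The marginal likelihood therefore has a lower bound valid for every data set, and Hoeffding's inequality finishes the proof. No Kullback--Leibler divergence, variance calculation, eigenvalue perturbation theorem or strong law is needed. The argument applies to every prior with full support, needs no lower bound on the number of time points, and gives an exponential bound at each sample size when the prior is proper.
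\end{abstract}

\section{Introduction}

In a mixed membership model, a statistical unit may share in several latent features at once. \citet{marco} brought this idea to functional data by writing each sample path as a weighted average of $K$ correlated Gaussian processes, observed with noise. Their main theoretical result (their Lemma 3.2) states that the posterior is weakly consistent given the weights, although their prior does not force the scaled eigenfunctions to be orthogonal.

The standard approach to such results is due to \citet{schwartz}. It bounds the numerator of the posterior using tests, and the denominator using Kullback--Leibler neighborhoods, the strong law and Fatou's lemma. \citet{amewou} and \citet{choischervish} extended it to observations that are not identically distributed, where the variances of the log-likelihood ratios must also be controlled. \citet{marco} follow this route, and verify its conditions through the Wielandt--Hoffman theorem and a series of trace and determinant estimates. \citet{walker} replaced the tests by a martingale argument, and \citet{choiram} gave a short version based on affinities. Both retain the Kullback--Leibler treatment of the denominator. Closest to our argument are \citet{barron} and \citet{kleijn}, who transfer small probabilities from a prior predictive law to the true law through an asymptotic comparison of the two.

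Here we observe that, in the functional mixed membership model, this comparison holds pointwise and at every sample size. To obtain it, we integrate the likelihood over a ball centered at a slightly overdispersed parameter instead of at the truth. The analysis of the denominator then reduces to the inequality $(r+\delta)^2\le(1+\delta)(r^2+\delta)$, and the rest of the proof is one change of measure. The ingredients are familiar. Wider Gaussian densities serve as envelopes in rejection sampling and in bracketing arguments \citep{genovese}, and bounded likelihood ratios appear in the prior mass conditions of \citet{ggv}. The use of Hoeffding's inequality for weak neighborhoods is classical, and is shared with \citet{marco}. Our contribution is to combine these ingredients so that no asymptotic analysis of the likelihood remains.

Section \ref{sec:model} recalls the model and its prior. Section \ref{sec:inference} states the results, and Section \ref{sec:discussion} discusses their scope. The consistency theorem is proved in Sections \ref{pf:dom}--\ref{pf:main} of the Appendix. The remaining parts of the Appendix treat two complements on which the theorem does not depend.

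\section{Functional Mixed Membership}
\label{sec:model}

\subsection{Functional Mixed Membership Process}

Let $b_1,\dots,b_P$ be continuous basis functions on a compact set $\mathcal{T}\subset\R^d$. The \emph{design} of a sample path is the pair $x=(\mathbf{z},\mathbf{t})$, where the allocation vector $\mathbf{z}=(Z_1,\dots,Z_K)'$ lies in the unit simplex and $\mathbf{t}=(t_1,\dots,t_n)\in\mathcal{T}^n$ lists the evaluation points. Let $\mathbf{S}(\mathbf{t})$ be the $P\times n$ matrix with entries $b_p(t_l)$, and put
\[
\mathbf{X}=\left[\,Z_1\mathbf{S}'(\mathbf{t})\ \cdots\ Z_K\mathbf{S}'(\mathbf{t})\,\right]\in\R^{n\times KP}.
\]
Stack the coefficients $\nu_k\in\R^P$ of the feature means into $\nu\in\R^{KP}$, and the coefficients $\phi_{km}\in\R^P$ of the $M$ scaled eigenfunctions into $\Phi\in\R^{KP\times M}$. The blocks $\Sigma_{kk'}$ of $\Sigma=\Phi\Phi'$ determine the covariance and cross-covariance functions of the features. The parameter is $\omega=(\nu,\Sigma,\sigma^2)$, and it ranges over
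\[
\Omega=\R^{KP}\times\{\Sigma\succeq0:\operatorname{rank}\Sigma\le M\}\times(0,\infty),
\]
with the relative Euclidean topology. \citet{marco} take $M=KP$ in their consistency result, while we allow any $M\le KP$.

Once the latent scores are integrated out, the paths $\mathbf{Y}_1,\mathbf{Y}_2,\dots$ are independent, and a path with design $x$ has the law
\begin{equation}
\label{eq:model}
\mathcal{N}\left(\mu_\omega(x),V_\omega(x)\right),\qquad \mu_\omega(x)=\mathbf{X}\nu,\qquad V_\omega(x)=\mathbf{X}\Sigma\mathbf{X}'+\sigma^2\mathbf{I}_n .
\end{equation}
We denote its density by $f_\omega(y,x)$. Throughout, $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for matrices.

\subsection{Prior Distributions}
\label{sec:prior}

We only require the prior $\Pi$ to be a $\sigma$-finite measure with \emph{full support}, meaning that every nonempty open subset of $\Omega$ has positive mass. \citet{marco} use a random walk prior for each $\nu_k$, a multiplicative gamma process prior for $\Phi$, and an inverse gamma prior for $\sigma^2$. Given the hyperparameters, $(\nu,\Phi,\sigma^2)$ then has an everywhere positive Lebesgue density. The map $(\nu,\Phi,\sigma^2)\mapsto(\nu,\Phi\Phi',\sigma^2)$ is continuous and onto $\Omega$, so a nonempty open set has a nonempty open preimage. Hence their prior has full support. The random walk prior is improper, which is why we do not assume that $\Pi$ is finite.

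\section{Posterior Inference}
\label{sec:inference}

Write $W_i=(\mathbf{Y}_i,x_i)$ for the $i^{th}$ path together with its design. The designs may form an arbitrary fixed sequence. More generally, they may be independent random elements whose laws do not involve $\omega$, with Equation \ref{eq:model} holding conditionally. In either case the $W_i$ are independent, and we write $\Prob_\omega$ and $\E_\omega$ for their joint law and its expectation. The likelihood, marginal likelihood and posterior are
\[
L_N(\omega)=\prod_{i=1}^N f_\omega(W_i),\qquad m_N=\int_\Omega L_N\,\mathrm{d}\Pi,\qquad \Pi_N(\mathrm{d}\omega)=\frac{L_N(\omega)}{m_N}\,\Pi(\mathrm{d}\omega).
\]
Here $L_N(\omega)$ is the density of $(W_1,\dots,W_N)$ with respect to a measure $\lambda_N$ that is free of $\omega$, namely the law of the designs combined with Lebesgue measure for the paths.

We always have $m_N>0$, and we say that the posterior \emph{exists} when $m_N<\infty$. If $\Pi$ is a probability measure, this holds almost surely because $\int m_N\,\mathrm{d}\lambda_N=1$. For the prior of \citet{marco} with a B-spline basis, it holds exactly when $\mathbf{z}_1,\dots,\mathbf{z}_N$ span $\R^K$ (Appendix \ref{app:exist}).

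\subsection{Weak Posterior Consistency}

Let $\omega_0=(\nu_0,\Sigma_0,\sigma_0^2)\in\Omega$ be the true parameter. Our assumptions are those of \citet{marco}, without their requirement that $n_i>KP$.

\begin{assumption}
\label{as:n}
The number $n_i$ of evaluation points of the $i^{th}$ path is at most a constant $n_{max}$.
\end{assumption}
\begin{assumption}
The allocation vectors $\mathbf{z}_i$ are known.
\end{assumption}
\begin{assumption}
\label{as:sigma}
The true noise variance satisfies $\sigma_0^2>0$.
\end{assumption}

Let $P_{\omega,N}$ be the average of the laws of $W_1,\dots,W_N$ under $\omega$. A \emph{weak neighborhood} of $\omega_0$ is a set of the form
\begin{equation}
\label{eq:nbhd}
\mathcal{U}_N=\left\{\omega:\left|\int g^{(j)}\,\mathrm{d}P_{\omega,N}-\int g^{(j)}\,\mathrm{d}P_{\omega_0,N}\right|<\epsilon_j,\ \ j=1,\dots,q\right\},
\end{equation}
where $\epsilon_j>0$ and the $g^{(j)}$ are measurable functions with values in $[0,1]$. Continuous $g^{(j)}$ give the neighborhoods of \citet[Section A.4]{marco}, whose proof uses $\int g\,\mathrm{d}P_\omega$ as the mean of $N^{-1}\sum_i g(\mathbf{Y}_i,\mathbf{z}_i)$ and suppresses the index $N$. If the designs are identically distributed, then $P_{\omega,N}$ is the law of one observation and $\mathcal{U}_N$ does not depend on $N$.

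The Gaussian structure enters the proof through the following lemma.

\begin{lemma}
\label{lem:dom}
Under Assumptions \ref{as:n}--\ref{as:sigma}, for each $\eta>0$ there is a nonempty open set $G\subset\Omega$ such that $f_{\omega_0}(y,x)\le e^{\eta}f_\omega(y,x)$ for all $\omega\in G$, all designs $x$ with $n\le n_{max}$, and all $y\in\R^n$.
\end{lemma}

Lemma \ref{lem:dom} lets us replace the true law of the data by the prior predictive law, at the cost of a factor $e^{N\eta}/\Pi(G)$. Under the latter law, the data behave as if they had been generated from a posterior draw $\omega$. A sample average is therefore close both to its mean under $\omega$ and to its mean under $\omega_0$, so these two means are close. To state this precisely, take measurable functions $g_1,\dots,g_N$ with values in $[0,1]$, and set
\[
\bar g=\frac1N\sum_{i=1}^N g_i(W_i),\qquad \Delta_N(\omega)=\E_\omega\bar g-\E_{\omega_0}\bar g .
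\]

\begin{lemma}
\label{lem:bound}
Under Assumptions \ref{as:n}--\ref{as:sigma}, let $\Pi$ be a probability measure with full support. For each $\epsilon>0$ there is a constant $C$, depending on neither $N$ nor the $g_i$, such that
\[
\E_{\omega_0}\Pi_N\left(|\Delta_N|\ge\epsilon\right)\le Ce^{-N\epsilon^2/4}.
\]
\end{lemma}

This bound is summable in $N$, which yields the consistency theorem.

\begin{theorem}
\label{thm:main}
Under Assumptions \ref{as:n}--\ref{as:sigma}, let $\Pi$ have full support. For every $\omega_0\in\Omega$ and every weak neighborhood in Equation \ref{eq:nbhd}, we have $\Pi_N(\mathcal{U}_N^c)\to0$ almost surely under $\Prob_{\omega_0}$. If $\Pi$ is improper, the assertion holds on the event that the posterior exists for some sample size.
\end{theorem}

Outside that event there is no posterior to discuss. By Section \ref{sec:prior}, Theorem \ref{thm:main} thus contains Lemma 3.2 of \citet{marco}. Since the constant $C$ does not depend on the $g_i$, we also obtain a stronger conclusion: the mean and covariance of all but a vanishing fraction of the paths are recovered.

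\begin{corollary}
\label{cor:strong}
In the setting of Theorem \ref{thm:main}, let
\[
d_i(\omega)=\min\left\{1,\ \|\mu_\omega(x_i)-\mu_{\omega_0}(x_i)\|+\|V_\omega(x_i)-V_{\omega_0}(x_i)\|\right\}.
\]
Then $\Pi_N\big(N^{-1}\sum_{i=1}^N d_i\ge\epsilon\big)\to0$ almost surely, for every $\epsilon>0$.
\end{corollary}

\section{Discussion}
\label{sec:discussion}

The proof is short because the parameter space is closed under inflation of the covariance. If $\sigma^2$ were held fixed at its true value, the center of our ball would lie outside the model. For this reason the argument does not replace the general theorem of \citet{schwartz}.

Weak consistency concerns the laws of the observations, and it cannot be upgraded to Euclidean consistency for $\omega$. The matrix $V_\omega(x)$ involves the blocks of $\Sigma$ only through the sums $\Sigma_{kk'}+\Sigma_{k'k}$. For $K=P=2$, the two positive definite matrices given by
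\[
\Sigma_{11}=\Sigma_{22}=\mathbf{I}_2,\qquad \Sigma_{12}=\Sigma_{21}'=\pm\frac12\begin{pmatrix}0&1\\-1&0\end{pmatrix}
\]
produce the same law for every design, so no posterior can be consistent in the Euclidean sense at both. Statements about recovering a cross-covariance function should therefore be understood to concern its symmetric part.

The average over paths in Equation \ref{eq:nbhd} is also needed. If $K=2$ and $\mathbf{z}_1\ne\mathbf{z}_2=\mathbf{z}_3=\cdots$, then $\nu$ can be changed so that only the mean of $\mathbf{Y}_1$ moves. The two laws of the whole sequence are mutually absolutely continuous, so the law of that single path cannot be learned. Like the result of \citet{marco}, ours is conditional on the allocations and makes no claim when they are unknown.

\appendix
\section{Proofs}

\subsection{Proof of Lemma \ref{lem:dom}}
\label{pf:dom}

Put $\delta=\eta/(2n_{max})$. We write $\mu,V$ for $\mu_\omega(x),V_\omega(x)$, and $\mu_0,V_0$ for their values at $\omega_0$. The parameter
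\[
\left(\nu_0,\ (1+2\delta)\Sigma_0,\ (1+2\delta)\sigma_0^2\right)\in\Omega
\]
gives mean $\mu_0$ and covariance $(1+2\delta)V_0$ for every design. The design matrices are uniformly bounded, since $\|\mathbf{X}\|^2\le n_{max}\sum_p\sup_t b_p(t)^2$. By Equation \ref{eq:model}, there is therefore an open ball $G$ of $\Omega$ around this parameter on which, for all designs,
\[
\|\mu-\mu_0\|\le\delta\sigma_0,\qquad \|V-(1+2\delta)V_0\|\le\delta\sigma_0^2 .
\]
Let $\|u\|_0=(u'V_0^{-1}u)^{1/2}$. Since $V_0\succeq\sigma_0^2\mathbf{I}_n$, these bounds give
\[
\|\mu-\mu_0\|_0\le\delta,\qquad (1+\delta)V_0\preceq V\preceq(1+3\delta)V_0 .
\]
Hence $\det V\le(1+3\delta)^n\det V_0$. Moreover, with $r=\|y-\mu_0\|_0$,
\[
(y-\mu)'V^{-1}(y-\mu)\le\frac{\|y-\mu\|_0^2}{1+\delta}\le\frac{(r+\delta)^2}{1+\delta}\le r^2+\delta,
\]
where the last step is $\delta(r-1)^2\ge0$. We conclude that
\[
\frac{f_{\omega_0}(y,x)}{f_\omega(y,x)}\le(1+3\delta)^{n/2}e^{\delta/2}\le e^{2n\delta}\le e^{\eta}. \tag*{$\square$}
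\]

\subsection{Proof of Lemma \ref{lem:bound}}

Take $G$ from Lemma \ref{lem:dom} with $\eta=\epsilon^2/4$. Multiplying over the $N$ paths and integrating over $G$ shows that, for every data set,
\begin{equation}
\label{eq:dom}
\frac{L_N(\omega_0)}{m_N}\le\frac{e^{N\epsilon^2/4}}{\Pi(G)} .
\end{equation}
The inequality of \citet{hoeffding} states that an average of $N$ independent $[0,1]$-valued variables differs from its mean by $s$ or more with probability at most $2e^{-2Ns^2}$. Thus the event $A_\omega=\{|\bar g-\E_\omega\bar g|\ge\epsilon/2\}$ satisfies $\Prob_\omega(A_\omega)\le2e^{-N\epsilon^2/2}$ for every $\omega$. If $|\Delta_N(\omega)|\ge\epsilon$, then every data set lies in $A_{\omega_0}$ or in $A_\omega$. By Tonelli's theorem and Equation \ref{eq:dom},
\begin{align*}
\E_{\omega_0}\Pi_N(|\Delta_N|\ge\epsilon)
&\le\Prob_{\omega_0}(A_{\omega_0})+\int_\Omega\int_{A_\omega}\frac{L_N(\omega_0)}{m_N}\,L_N(\omega)\,\mathrm{d}\lambda_N\,\Pi(\mathrm{d}\omega)\\
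&\le\Prob_{\omega_0}(A_{\omega_0})+\frac{e^{N\epsilon^2/4}}{\Pi(G)}\int_\Omega\Prob_\omega(A_\omega)\,\Pi(\mathrm{d}\omega)
\ \le\ \frac{4e^{-N\epsilon^2/4}}{\Pi(G)}. \tag*{$\square$}
\end{align*}

\subsection{Proof of Theorem \ref{thm:main}}
\label{pf:main}

The set $\mathcal{U}_N^c$ is a union of $q$ sets of the form $\{|\Delta_N|\ge\epsilon\}$, obtained by taking $g_i=g^{(j)}$ and $\epsilon=\epsilon_j$. It suffices to treat one of them. If $\Pi$ is a probability measure, then $\sum_N\Pi_N(|\Delta_N|\ge\epsilon)$ has finite expectation by Lemma \ref{lem:bound}, so its terms tend to zero almost surely.

For an improper prior we use the conditioning device of \citet[Theorem 5.2]{choiram}. Fix $J$ and condition on values of $W_1,\dots,W_J$ for which $m_J<\infty$. Since $L_J>0$, the probability measure $\Pi_J$ has full support. For $N>J$, updating it with the independent observations $W_{J+1},\dots,W_N$ gives $\Pi_N$. Let $\tilde\Delta_N$ be the analogue of $\Delta_N$ for these observations. The proper case gives $\Pi_N(|\tilde\Delta_N|\ge\epsilon/2)\to0$ almost surely, and $|\Delta_N|\le|\tilde\Delta_N|+J/N$. This proves the assertion on $\{m_J<\infty\}$, and we take the union over $J$. \hfill$\square$

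\subsection{Proof of Corollary \ref{cor:strong}}

By conditioning on the designs, and on an initial segment as in Section \ref{pf:main}, we may assume that the designs are fixed and that $\Pi$ is a probability measure. For each $i$ and each sum $u=e_j+e_k$ of standard basis vectors, $1\le j\le k\le n_i$, let
\[
T_{iu}=\frac{u'(\mathbf{Y}_i-\mu_{\omega_0}(x_i))}{(u'V_{\omega_0}(x_i)u)^{1/2}} .
\]
Under $\omega$ this variable is $\mathcal{N}(a,v)$, where $a$ and $v$ are affine functions of $\omega$ that equal $0$ and $1$ at $\omega_0$. Fix $\omega$, and let $s_1,s_2\in\{-1,1\}$ be the signs of $a$ and $v-1$, counting zero as positive. With $F$ the standard normal distribution function,
\begin{equation}
\label{eq:gap}
\Prob_\omega(s_1T_{iu}>s_2)-\Prob_{\omega_0}(s_1T_{iu}>s_2)=F\left(-s_2+\frac{|a|+|\sqrt v-1|}{\sqrt v}\right)-F(-s_2).
\end{equation}
This difference is nonnegative, and it can be small only if $(a,v)$ is close to $(0,1)$.

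Let $g_i$ be the average over $u$ of the indicators of the events in Equation \ref{eq:gap}. The entries of a vector $\mu$ and of a symmetric matrix $V$ are fixed linear combinations of the numbers $u'\mu$ and $u'Vu$. Also, $n_i$ and $u'V_{\omega_0}(x_i)u$ are uniformly bounded. Hence there is $c>0$, free of $i$ and $\omega$, such that $d_i(\omega)\ge\epsilon/2$ implies $\E_\omega g_i-\E_{\omega_0}g_i\ge c$. If $N^{-1}\sum_i d_i(\omega)\ge\epsilon$, then at least $N\epsilon/2$ indices have $d_i(\omega)\ge\epsilon/2$, and so $\Delta_N(\omega)\ge c\epsilon/2$.

The list $(g_1,\dots,g_N)$ depends on $\omega$ only through the signs of $O(N)$ affine functions on a Euclidean space of fixed dimension $D$. An arrangement of $\ell$ hyperplanes in $\R^D$ has $O(\ell^D)$ faces \citep[Section 6.1]{matousek}, so only $O(N^D)$ lists occur. Applying Lemma \ref{lem:bound} to each of them gives
\[
\E_{\omega_0}\Pi_N\left(\frac1N\sum_{i=1}^N d_i\ge\epsilon\right)=O\left(N^De^{-Nc^2\epsilon^2/16}\right),
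\]
which is summable in $N$. \hfill$\square$

\section{Existence of the Posterior}
\label{app:exist}

Consider the prior of \citet{marco}, and write $\nu_k=c_k\mathbf{1}_P+\tilde\nu_k$, where $c_k$ is the first coordinate of $\nu_k$. The prior is the product of Lebesgue measure for $c=(c_1,\dots,c_K)'$, a finite measure for $(\tilde\nu,\Sigma)$, and an inverse gamma law for $\sigma^2$. Stack the first $N$ paths into a Gaussian vector of length $\tilde n=\sum_{i\le N}n_i$. Its mean is $\mathbf{A}c$ plus a term free of $c$, where $\mathbf{A}$ has row blocks $\mathbf{S}'(\mathbf{t}_i)\mathbf{1}_P\mathbf{z}_i'$.

If $\operatorname{rank}\mathbf{A}<K$, then $L_N$ is positive and constant along a fixed direction in $c$, so $m_N=\infty$. Suppose that $\operatorname{rank}\mathbf{A}=K$. The likelihood is a location mixture of normal densities with covariance $\sigma^2\mathbf{I}_{\tilde n}$, and integrating each of them over $c$ gives
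\[
\int_{\R^K}L_N\,\mathrm{d}c\le(2\pi\sigma^2)^{-(\tilde n-K)/2}\det(\mathbf{A}'\mathbf{A})^{-1/2}.
\]
All negative moments of an inverse gamma law are finite, so $m_N<\infty$. Finally, B-splines sum to one, so for that basis $\operatorname{rank}\mathbf{A}$ is the dimension of the span of $\mathbf{z}_1,\dots,\mathbf{z}_N$.

\begin{thebibliography}{99}

\bibitem[Amewou-Atisso et al.(2003)]{amewou}
Amewou-Atisso, M., Ghosal, S., Ghosh, J. K. and Ramamoorthi, R. V. (2003) Posterior consistency for semi-parametric regression problems. \emph{Bernoulli}, \textbf{9}, 291--312.

\bibitem[Barron(1988)]{barron}
Barron, A. R. (1988) The exponential convergence of posterior probabilities with implications for Bayes estimators of density functions. Technical report, Department of Statistics, University of Illinois.

\bibitem[Choi and Ramamoorthi(2008)]{choiram}
Choi, T. and Ramamoorthi, R. V. (2008) Remarks on consistency of posterior distributions. \emph{IMS Collections}, \textbf{3}, 170--186.

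\bibitem[Choi and Schervish(2007)]{choischervish}
Choi, T. and Schervish, M. J. (2007) On posterior consistency in nonparametric regression problems. \emph{Journal of Multivariate Analysis}, \textbf{98}, 1969--1987.

\bibitem[Genovese and Wasserman(2000)]{genovese}
Genovese, C. R. and Wasserman, L. (2000) Rates of convergence for the Gaussian mixture sieve. \emph{Annals of Statistics}, \textbf{28}, 1105--1127.

\bibitem[Ghosal et al.(2000)]{ggv}
Ghosal, S., Ghosh, J. K. and van der Vaart, A. W. (2000) Convergence rates of posterior distributions. \emph{Annals of Statistics}, \textbf{28}, 500--531.

\bibitem[Hoeffding(1963)]{hoeffding}
Hoeffding, W. (1963) Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, \textbf{58}, 13--30.

\bibitem[Kleijn(2017)]{kleijn}
Kleijn, B. J. K. (2017) On the frequentist validity of Bayesian limits. arXiv:1611.08444.

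\bibitem[Marco et al.(2022)]{marco}
Marco, N., \c{S}ent\"urk, D., Jeste, S., DiStefano, C., Dickinson, A. and Telesca, D. (2022) Functional mixed membership models. arXiv:2206.12084.

\bibitem[Matou\v{s}ek(2002)]{matousek}
Matou\v{s}ek, J. (2002) \emph{Lectures on Discrete Geometry}. New York: Springer.

\bibitem[Schwartz(1965)]{schwartz}
Schwartz, L. (1965) On Bayes procedures. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, \textbf{4}, 10--26.

\bibitem[Walker(2004)]{walker}
Walker, S. (2004) New approaches to Bayesian consistency. \emph{Annals of Statistics}, \textbf{32}, 2028--2043.

\end{thebibliography}

\end{document}
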